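# The Cost of Unknown Dependence across Streams in Signal Detection with Shared Exponential-Family Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential signal detection in multiple data streams when the signals share one unknown distribution and the noises share another. Xing, Chaudhuri and Chen showed that this structure shortens sampling if the streams are independent. We determine how far independence can be relaxed, for one-parameter exponential families with hypotheses given by disjoint compact intervals.

The familywise error rates must be controlled under every $d$-wise independent joint distribution. The cost is measured on data that are in fact independent, to first order as the error levels vanish. Suppose there are $r$ noises, whose parameter is not the endpoint facing the signals. Then the information constant for type-I errors is strictly smaller than under independence for every $d\le r$. Under pairwise independence, it still approaches its known-parameter value at rate $1/r$, with the same leading coefficient. Under arbitrary dependence, we find its limit as $r\to\infty$ and a necessary and sufficient condition for a permanent loss. For Bernoulli streams, the sample size can increase by an arbitrarily large factor. For Gaussian streams, the loss vanishes, but only as $\exp\{-\Theta((\log\log r)^2)\}$, and we give its exact asymptotic equivalent. A matching test shows that the constants are sharp.

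**Index Terms:** Asymptotic optimality, composite hypotheses, pairwise independence, sequential multiple testing, unknown dependence.

## I. Introduction

When many sensors or channels are monitored at once, the goal is often to identify the abnormal ones reliably and with few observations. The marginal behavior of a sensor can usually be modeled. The dependence among sensors, caused for instance by common interference, is much harder to specify.

For independent streams, asymptotically optimal tests are available for *simple* hypotheses [2], [3] and for *composite* ones [4], [5]. Without prior information, first-order optimal familywise error control needs only one statistic per stream and a union bound, as in [6]. The error control then holds under any dependence. Optimality under specified models of dependence is studied in [7], [8].

Following [9], Xing, Chaudhuri and Chen [1] assume a common unknown parameter for the signals and another for the noises. They show that the optimal sample size is governed by information constants lying between those of the unstructured problem and those of the problem with known parameters. Their test obtains this gain by multiplying likelihoods across streams. Thus independence is unnecessary at both ends of the range but is used in between. We ask how much of the gain can be kept without it.

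We answer this for one-parameter exponential families with compact, ordered hypotheses. Let $J_{d,r}$ be the type-I information constant at independent data with $r$ noises, when errors must be controlled under all $d$-wise independent laws. Let $I_*$ be its value with known parameters. If the noise parameter is not the endpoint facing the signals, we prove the following.

1. For every $d\le r$, $J_{d,r}$ is strictly below the constant of [1] and strictly above the unstructured one.
2. For $d\ge2$, the gap $I_*-J_{d,r}$ is asymptotically the same as under independence as $r\to\infty$.
3. For $d=1$, the limit of $J_{1,r}$ is explicit and exhibits a phase transition. Beyond the transition, no number of streams compensates for not knowing the parameters.
4. For $d=1$ and unit-variance Gaussian streams with mean difference $\delta$, the gap is $\exp\{-(1+o(1))(\log\log r)^2/(8\delta^2)\}$.

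These evaluations are our main contribution. The passage between sample sizes and a smallest Kullback–Leibler (KL) divergence adapts known arguments: see [1], [10] for the lower bound and [11]–[13] for duality and attainability. Our proofs also borrow the averaging of evidence under arbitrary dependence from [14], and the clipping of likelihood ratios from [15]. All proofs are in the supplement.

## II. Problem formulation

We observe i.i.d. vectors $X(n)=(X_1(n),\dots,X_K(n))$, $n\ge1$. Stream $k$ has marginal law $F_{\theta_k}$. It is a noise if $\theta_k\in\Theta^0$ and a signal if $\theta_k\in\Theta^1$. Let $A(\boldsymbol\theta)$ be the set of signals under $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$. Let $\mathcal S$ consist of those $\boldsymbol\theta\in(\Theta^0\cup\Theta^1)^K$ that are constant on $A(\boldsymbol\theta)$ and constant on its complement.

For $d\ge1$, let $\Pi_d(\boldsymbol\theta)$ be the set of joint laws with marginals $F_{\theta_k}$ under which every collection of at most $d$ coordinates is independent. Thus $d=1$ allows arbitrary dependence, while $\Pi_K(\boldsymbol\theta)$ contains only the product law $P_{\boldsymbol\theta}$.

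A test $(T,D)$ consists of a stopping time and a set of declared signals determined by the data up to that time. It belongs to $\Delta_d(\alpha,\beta)$ if, for all $\boldsymbol\theta\in\mathcal S$ and $Q\in\Pi_d(\boldsymbol\theta)$,
$$
\mathrm P_Q(T<\infty)=1,\qquad \mathrm P_Q(D\setminus A(\boldsymbol\theta)\ne\emptyset)\le\alpha,\qquad \mathrm P_Q(A(\boldsymbol\theta)\setminus D\ne\emptyset)\le\beta .
$$
We study
$$
\mathcal L_d(P;\alpha,\beta)\equiv\inf\{\mathrm E_P[T]:(T,D)\in\Delta_d(\alpha,\beta)\}.
$$

*Remark 1.* The problem of [1] is the case $d=K$. Throughout, $\alpha,\beta\to0$ with $K$ fixed. Limits in the number of streams are taken afterwards, in the resulting constants.

## III. Universal lower bound

### A. Notations and assumptions

The law $F_\theta$ has density $f_\theta(x)=e^{\theta x-\psi(\theta)}$ with respect to a measure $\nu$ on $\mathbb R$ that is not concentrated at one point. The sets $\Theta^0,\Theta^1$ are compact intervals in the interior of the natural parameter space, and
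$$\vartheta\equiv\max\Theta^0<\min\Theta^1 .$$
We write $\mathrm E_\theta$ for expectation under $F_\theta$, $I(\theta,\theta')\equiv\mathrm{KL}(F_\theta,F_{\theta'})$, and $\mathrm{kl}$ for the divergence between Bernoulli laws. As in [1], set
$$
\mathrm{Alt}^0(A)\equiv\{\boldsymbol\theta'\in\mathcal S:A(\boldsymbol\theta')\setminus A\neq\emptyset\},\qquad
\mathrm{Alt}^1(A)\equiv\{\boldsymbol\theta'\in\mathcal S:A\setminus A(\boldsymbol\theta')\neq\emptyset\}.
$$

### B. Universal lower bound

For $\boldsymbol\theta\in\mathcal S$, $P\in\Pi_d(\boldsymbol\theta)$ and $i\in\{0,1\}$, define
$$
J^i_d(P)\equiv\inf\{\mathrm{KL}(P,Q):Q\in\Pi_d(\boldsymbol\theta'),\ \boldsymbol\theta'\in\mathrm{Alt}^i(A(\boldsymbol\theta))\},
$$
with $\inf\emptyset=\infty$. Restricting to one stream whose label differs shows that $J_d^i(P)>0$.

**Theorem III.1.** *For $\boldsymbol\theta\in\mathcal S$, $P\in\Pi_d(\boldsymbol\theta)$ and $\alpha+\beta<1/2$,*
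$$
\mathcal L_d(P;\alpha,\beta)\ge\max\left\{\frac{\mathrm{kl}(1-\alpha-\beta,\beta)}{J^0_d(P)},\ \frac{\mathrm{kl}(1-\alpha-\beta,\alpha)}{J^1_d(P)}\right\}.
$$

The numerators are asymptotic to $|\log\beta|$ and $|\log\alpha|$.

### C. Comparison

Fix $\boldsymbol\theta\in\mathcal S$ with at least one signal, of parameter $\theta^1$, and $r\ge1$ noises, of parameter $\theta^0$. We treat $J_d^1(P_{\boldsymbol\theta})$. The results for $J^0_d(P_{\boldsymbol\theta})$ follow on replacing $x$ by $-x$ and exchanging signals with noises.

Let $P_r\equiv F_{\theta^1}\otimes F_{\theta^0}^{\otimes r}$, with coordinates $x_0,\dots,x_r$, and
$$
C_{d,r}(\theta)\equiv\inf\{\mathrm{KL}(P_r,Q):Q\in\Pi_d(\theta,\dots,\theta)\}.
$$

**Proposition III.1.** *We have $J^1_d(P_{\boldsymbol\theta})=J_{d,r}\equiv\min_{\theta\in[\theta^0,\vartheta]}C_{d,r}(\theta)$.*

The unstructured constant, the constant of [1], and the known-parameter constant are, respectively,
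$$
\tilde I\equiv I(\theta^1,\vartheta),\qquad I_r\equiv\min_{\theta\in[\theta^0,\vartheta]}\{I(\theta^1,\theta)+rI(\theta^0,\theta)\},\qquad I_*\equiv I(\theta^1,\theta^0).
$$
They satisfy
$$
\tilde I\le J_{1,r}\le J_{2,r}\le\dots\le J_{r+1,r}=I_r\le I_* ,
$$
and all coincide if $\theta^0=\vartheta$. **For the rest of this subsection, assume $\theta^0<\vartheta$.** Put $\mu_i\equiv\psi'(\theta^i)$ and $\sigma_0^2\equiv\psi''(\theta^0)$.

**Theorem III.2.** *If $1\le d\le r$, then $\tilde I<J_{d,r}<I_r$.*

With a single signal, therefore, even $(K-1)$-wise independence does not yield the constant of [1]. With many noises, however, pairwise independence comes very close.

**Theorem III.3.** *As $r\to\infty$,*
$$
I_*-J_{2,r}\ \sim\ I_*-I_r\ \sim\ \frac{(\mu_1-\mu_0)^2}{2\sigma_0^2\,r}.
$$

Under arbitrary dependence, the answer depends on $\underline x\equiv\inf\operatorname{supp}\nu$. Let $\ell_\theta\equiv f_{\theta^1}/f_\theta$. For $\theta\in(\theta^0,\vartheta]$, let
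$$
\rho(\theta)\equiv\operatorname{ess\,inf}\frac{f_\theta}{f_{\theta^0}}=e^{(\theta-\theta^0)\underline x-\psi(\theta)+\psi(\theta^0)}\in[0,1).
$$
If $\underline x=-\infty$, set $G(\theta)\equiv\infty$. Otherwise set
$$
G(\theta)\equiv\mathrm E_{\theta^1}[\log\max\{\ell_\theta,y_\theta\}],
$$
where $y_\theta$ is the unique solution of $\mathrm E_\theta[\min\{1,\ell_\theta/y\}]=\rho(\theta)$. In both cases set $G(\theta^0)\equiv I_*$.

**Theorem III.4.** *As $r\to\infty$, $J_{1,r}$ increases to $J_{1,\infty}\equiv\min_{[\theta^0,\vartheta]}G$. If $\underline x=-\infty$, then $J_{1,\infty}=I_*$. If $\underline x>-\infty$, then $J_{1,\infty}=I_*$ if and only if*
$$
\mu_1-\mu_0\ \le\ \frac{f_{\theta^1}(\underline x)}{f_{\theta^0}(\underline x)}\,(\mu_0-\underline x).\tag{1}
$$
*If (1) is strict and $\underline x$ is an atom of $\nu$, then $I_*-J_{1,r}$ is of exact order $1/r$.*

The least favorable laws in this limit are simple. With probability $\rho(\theta)$, the $r$ noises are exactly i.i.d. from $F_{\theta^0}$. The remaining probability is spent on correcting the marginals. The price of this disguise does not grow with $r$.

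For Poisson streams, (1) reads $(\mu_1-\mu_0)e^{\mu_1-\mu_0}\le\mu_0$. For Bernoulli streams the limit has a closed form.

**Corollary III.1.** *Let the noises and signals be Bernoulli with success probabilities $p<q$. Then $J_{1,\infty}=I_*$ if and only if $q\le2p-p^2$. If $q>2p-p^2$ and $\Theta^0$ allows the success probability $q/(2-p)$, then*
$$
J_{1,\infty}=q\log(2-p)+(1-q)\log(1-p)<\log2 .
$$
*Moreover, for every $M$ there are a Bernoulli problem and $\boldsymbol\theta\in\mathcal S$ with*
$$\lim_{\alpha,\beta\to0}\frac{\mathcal L_1(P_{\boldsymbol\theta};\alpha,\beta)}{\mathcal L_K(P_{\boldsymbol\theta};\alpha,\beta)}>M.$$

In the Gaussian case the limit is $I_*$, but it is approached very slowly.

**Theorem III.5.** *Let $F_\theta=N(\theta,1)$ and $\delta\equiv\theta^1-\theta^0$, and let $\phi$ be the standard normal density. As $r\to\infty$,*
$$
I_*-J_{1,r}\ \sim\ \varepsilon_r\equiv\frac{\delta^2\phi(\zeta_r)}{\zeta_r^3},\qquad
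\zeta_r\equiv\frac\delta2+\frac1\delta\log\frac{\sqrt{2\log r}}{\delta}.
$$

To come within $\varepsilon$ of $I_*$ as $\varepsilon\to0$, one thus needs $r\sim\delta^2/(2\varepsilon)$ under pairwise independence, but $\log\log r\sim\delta\sqrt{8\log(1/\varepsilon)}$ under arbitrary dependence.

## IV. The proposed test

### A. Notations

Enumerate as $g_1,g_2,\dots$ the functions $\min\{M,\max\{1/M,\pi\}\}$, where $M$ is a positive integer and $\pi$ is a polynomial on $\mathbb R^K$ with rational coefficients. Let $\bar g_j(\boldsymbol\theta')\equiv\sup_{Q\in\Pi_d(\boldsymbol\theta')}\mathrm E_Q[g_j]$. For a set $B$ of streams, define
$$
W(n;\boldsymbol\theta')\equiv\max_{j\le n}\,2^{-j}\prod_{t=1}^n\frac{g_j(X(t))}{\bar g_j(\boldsymbol\theta')},\qquad
W^i(n;B)\equiv\inf_{\boldsymbol\theta'\in\mathrm{Alt}^i(B)}W(n;\boldsymbol\theta').
$$
When finite, $\log W^i(n;B)$ is a Lipschitz function of the sums $\sum_{t\le n}\log g_j(X(t))$, $j\le n$, and hence measurable.

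### B. Description

Given thresholds $a,b>1$, let
$$
\hat T\equiv\inf\{n\ge1: W^0(n;B)\ge b\text{ and }W^1(n;B)\ge a\text{ for some }B\}.
$$
Let $\hat D$ be the first such $B$ in a fixed order. The stopping rule has the form used in [1], with the likelihood ratios replaced by products that are valid for every permitted dependence. Its purpose is to show that the lower bound is sharp, and we make no claim of computational efficiency.

### C. Error control and choice of thresholds

**Theorem IV.1.** *With $a=1/\alpha$ and $b=1/\beta$, we have $(\hat T,\hat D)\in\Delta_d(\alpha,\beta)$.*

### D. Asymptotic upper bound and asymptotic optimality

**Theorem IV.2.** *Let $\boldsymbol\theta\in\mathcal S$ and $P\in\Pi_d(\boldsymbol\theta)$. Suppose $J^i_d(P)<\infty$ whenever $\mathrm{Alt}^i(A(\boldsymbol\theta))\ne\emptyset$, which always holds for $P=P_{\boldsymbol\theta}$. With the above thresholds, as $\alpha,\beta\to0$,*
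$$
\mathrm E_P[\hat T]\sim\mathcal L_d(P;\alpha,\beta)\sim\max\left\{\frac{|\log\beta|}{J^0_d(P)},\frac{|\log\alpha|}{J^1_d(P)}\right\}.
$$

## V. Numerical studies

Consider Bernoulli streams with success probabilities in $[0.01,0.498]$ for noises and $[0.502,0.99]$ for signals, and let $q=1-p$. The entries below are evaluations of the formulas in Section III.

| $p$ | $\tilde I$ | $I_1$ | $J_{1,\infty}$ | $I_*$ | $I_*/J_{1,\infty}$ |
|---|---|---|---|---|---|
| 0.40 | 0.021 | 0.040 | 0.081 | 0.081 | 1.00 |
| 0.30 | 0.084 | 0.165 | 0.264 | 0.339 | 1.28 |
| 0.10 | 0.371 | 0.736 | 0.567 | 1.758 | 3.10 |
| 0.01 | 0.641 | 1.274 | 0.681 | 4.503 | 6.61 |

The phase transition occurs at $p=(3-\sqrt5)/2\approx0.382$. The last column is the limiting factor by which arbitrary dependence inflates the sample size when signals and noises are both numerous. In the last two rows $I_1>J_{1,\infty}$: one noise stream known to be independent is worth more than any number of noise streams of unknown dependence.

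## VI. Future directions

Proposition III.1 uses the ordering of a one-parameter family, so vector parameters need a different argument. It would also be useful to let $K$ grow together with $|\log\alpha|$, and to find an efficiently computable test attaining the same constants.

# Supplementary Material

We use the Donsker–Varadhan inequality [16, Section 1.4]: for positive measurable $g$ with $\log g\in L^1(P)$,
$$
\mathrm{KL}(P,Q)\ \ge\ \mathrm E_P[\log g]-\log \mathrm E_Q[g]\ \ge\ \mathrm E_P[\log g]-\mathrm E_Q[g]+1.\tag{2}
$$
Both bounds become equalities on taking the supremum over the class $\mathcal G$ of bounded continuous functions that are bounded below by a positive constant.

We also use that $\theta\mapsto I(\theta^1,\theta)$ is convex with derivative $\psi'(\theta)-\mu_1$, and that $C_{d,r}(\theta^0)=I_*$. Throughout, $h\equiv\theta-\theta^0$.

## A. Proofs

**Proof of Theorem III.1.** Let $A=A(\boldsymbol\theta)$, $(T,D)\in\Delta_d(\alpha,\beta)$, and $Q\in\Pi_d(\boldsymbol\theta')$ with $\boldsymbol\theta'\in\mathrm{Alt}^1(A)$. We may assume that $\mathrm E_P[T]$ and $\mathrm{KL}(P,Q)$ are finite. Wald's identity and data processing give
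$$
\mathrm E_P[T]\,\mathrm{KL}(P,Q)\ge\mathrm{kl}\big(\mathrm P_P(D=A),\mathrm P_Q(D=A)\big)\ge\mathrm{kl}(1-\alpha-\beta,\alpha),
$$
because $D=A$ entails a type-I error under $Q$. Take the infimum over $Q$. The other term is symmetric. ∎

**Proof of Proposition III.1.** The minimum exists by Lemma B.1. Given $Q\in\Pi_d(\theta,\dots,\theta)$ on one signal and the $r$ noises, append the other signals independently with law $F_{\theta^1}$. This gives a permitted alternative with the same divergence, so $J^1_d(P_{\boldsymbol\theta})\le J_{d,r}$.

Conversely, let $Q\in\Pi_d(\boldsymbol\theta')$, where some true signal $k$ has parameter $\xi^0\in\Theta^0$ under $\boldsymbol\theta'$. If $\xi^0<\theta^0$, then
$$\mathrm{KL}(P_{\boldsymbol\theta},Q)\ge I(\theta^1,\xi^0)\ge I_*\ge J_{d,r}.$$
Otherwise, retain only stream $k$ and the $r$ true noises. Under $\boldsymbol\theta'$, each of these noises has parameter $\xi^0$ or a common $\xi^1\in\Theta^1$, and $\theta^0\le\xi^0<\xi^1$.

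Blackwell's theorem for dichotomies [17] states that a Markov kernel maps one pair of laws on $\mathbb R$ to another if, at every level, the most powerful test for the first pair is at least as powerful as that for the second. In our family, one-sided tests are most powerful and their power increases with the parameter. Hence some kernel maps $(F_{\theta^0},F_{\xi^1})$ to $(F_{\theta^0},F_{\xi^0})$.

Apply this kernel independently to each retained coordinate with parameter $\xi^1$. This preserves $P_r$ and maps $Q$ into $\Pi_d(\xi^0,\dots,\xi^0)$. Data processing yields $\mathrm{KL}(P_{\boldsymbol\theta},Q)\ge C_{d,r}(\xi^0)$. ∎

**Proof of Theorem III.2.** By Lemma B.1, some pair $(\theta,Q)$ attains $J_{1,r}$. Suppose $J_{1,r}=\tilde I$. The chain rule forces $\theta=\vartheta$ and $Q(\cdot\mid x_0)=F_{\theta^0}^{\otimes r}$ for $F_{\theta^1}$-almost every $x_0$, hence for $F_\vartheta$-almost every $x_0$. Then $x_1$ has law $F_{\theta^0}\ne F_\vartheta$ under $Q$, a contradiction.

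For the second inequality, we use the classical product perturbation that preserves all proper marginals. The function defining $I_r$ has derivative $\mu_0-\mu_1<0$ at $\theta^0$, so its minimizer satisfies $\theta^0<\theta^*<\theta^1$. Choose a half-line $\Gamma=(c,\infty)$ with $0<F_{\theta^*}(\Gamma)<1$, and put $s=1_\Gamma-F_{\theta^*}(\Gamma)$. Then
$$\mathrm E_{\theta^0}[s]<0=\mathrm E_{\theta^*}[s]<\mathrm E_{\theta^1}[s].$$
Let $Y=s(x_0)\prod_{k=1}^r(-s(x_k))$, so that $|Y|\le1$ and $\mathrm E_{P_r}[Y]>0$. For $\epsilon\in(0,1)$, the law $dQ=(1+\epsilon Y)\,dF_{\theta^*}^{\otimes(r+1)}$ belongs to $\Pi_r(\theta^*,\dots,\theta^*)$, since integrating out any coordinate removes $Y$. For small $\epsilon$,
$$\mathrm{KL}(P_r,Q)=I_r-\mathrm E_{P_r}[\log(1+\epsilon Y)]<I_r.\qquad∎$$

**Proof of Theorem III.3.** Let $\lambda_0=(\mu_1-\mu_0)/\sigma_0^2$. Taylor expansion at $h=\lambda_0/r$ gives
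$$
J_{2,r}\le I_r\le I_*-\frac{\lambda_0^2\sigma_0^2}{2r}+O(r^{-2}).
$$
It remains to bound $C_{2,r}$ from below. Fix $\lambda>\lambda_0$ and $\epsilon>0$. For constants $M,N\ge1$ chosen below, put $\gamma=\lambda^2M/2$, $\ell=\ell_\theta(x_0)$, and
$$
u=\min\{1,M/\ell\},\quad v=\min\{N,1/\ell\},\quad S=\frac1r\sum_{k=1}^r(\psi'(\theta)-x_k),\quad U=\lambda uS+\gamma vS^2 .
$$
Since $u^2\le u\le Mv$, minimizing over $S$ gives $U\ge-u^2/(2Mv)\ge-1/2$. Thus $g=\ell(1+U)$ is positive.

Under any $Q\in\Pi_2(\theta,\dots,\theta)$, pairwise independence gives $\mathrm E_Q[\ell uS]=0$ and $\mathrm E_Q[S^2]=\psi''(\theta)/r$. As $\ell v\le1$,
$$
\mathrm E_Q[g]-1\le\gamma\sigma_0^2/r+O(h/r).
$$
Here and below, implied constants may depend on $\lambda,M,N$, but not on $r$ or on $\theta\in[\theta^0,\vartheta]$.

Under $P_r$, the variable $S$ is independent of $(u,v)$, and
$$
\mathrm E[S]=\sigma_0^2h+O(h^2),\qquad \mathrm E[S^2]=\frac{\sigma_0^2}{r}+O(h^2),\qquad \mathrm E|S|^j=O(h^2+r^{-3/2})\quad(3\le j\le6).
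$$
Use $\log(1+U)\ge U-U^2/2-3|U|^3$, valid for $U\ge-1/2$, together with $u\le1$ and $I(\theta^1,\theta)\ge I_*-\lambda_0\sigma_0^2h$. Then (2) gives
$$
C_{2,r}(\theta)\ge I_*+\sigma_0^2h\Big[\lambda\mathrm E_{\theta^1}[u]-\lambda_0-O(h+r^{-1})\Big]-\frac{\sigma_0^2}{r}\Big[\frac{\lambda^2}2+\gamma\big(1-\mathrm E_{\theta^1}[v]\big)\Big]-O(r^{-3/2}).
$$

At $\theta=\theta^0$, choose $M$ with $\lambda\mathrm E_{\theta^1}[u]>\lambda_0$. Since $\mathrm E_{\theta^1}[1/\ell]=1$, we can then choose $N$ with $\gamma(1-\mathrm E_{\theta^1}[v])<\epsilon$. Both expectations are continuous in $\theta$. Hence there is $h_1\in(0,\vartheta-\theta^0)$ such that, for all $h\le h_1$ and all large $r$,
$$
C_{2,r}(\theta)\ge I_*-\frac{\sigma_0^2}{r}\Big(\frac{\lambda^2}{2}+\epsilon\Big)-O(r^{-3/2}).
$$

For $h\ge h_1$, consider the event $\{S\ge(\psi'(\theta^0+h_1)-\mu_0)/2\}$. By Chebyshev's inequality, its probability is $1-O(1/r)$ under $P_r$ and $O(1/r)$ under $Q$, uniformly in $\theta$ and $Q$. So $C_{2,r}(\theta)\to\infty$ uniformly on this range. Letting $\lambda\downarrow\lambda_0$ and $\epsilon\downarrow0$ completes the proof. ∎

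**Proof of Theorem III.4.**

*Step 1: the limit.* Dropping a coordinate shows that $C_{1,r}(\theta)$ is nondecreasing in $r$. Let $\theta>\theta^0$.

If $\underline x>-\infty$, the density $\min\{f_\theta,f_{\theta^1}/y_\theta\}$ has mass $\rho(\theta)$. Since $\rho(\theta)f_{\theta^0}\le f_\theta$, its product with $f_{\theta^0}^{\otimes r}$ has all marginals at most $f_\theta$. Lemma B.2 gives $C_{1,r}(\theta)\le G(\theta)$.

For the converse, with $\underline x$ finite or not, apply Lemma B.3 with $\Gamma=(-\infty,c]$, $c>\underline x$. Here $F_\theta(\Gamma)/F_{\theta^0}(\Gamma)\le f_\theta(c)/f_{\theta^0}(c)$. Letting $r\to\infty$, then $\eta\downarrow0$ and $c\downarrow\underline x$, we obtain for every $y>0$
$$
\begin{aligned}
\lim_rC_{1,r}(\theta)&\ge I(\theta^1,\theta)-H_\theta(y)+y(1-\rho(\theta))\\
&=\mathrm E_{\theta^1}[\log\max\{\ell_\theta,y\}]+y\big(\mathrm E_\theta[\min\{1,\ell_\theta/y\}]-\rho(\theta)\big).
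\end{aligned}
$$
Take $y=y_\theta$ if $\rho(\theta)>0$, and let $y\to\infty$ otherwise. Thus $C_{1,r}\uparrow G$ pointwise. The $C_{1,r}$ are lower semicontinuous on a compact interval, so their minima increase to $\min G$. This also settles the case $\underline x=-\infty$.

*Step 2: the phase transition.* Let $\underline x>-\infty$ and $\underline\ell=\ell_{\theta^0}(\underline x)$. By Lemma B.2 and Step 1, $G$ is convex. Hence $\min G=I_*$ exactly when its right derivative at $\theta^0$ is nonnegative. We have
$$
G(\theta)-I(\theta^1,\theta)=\mathrm E_\theta[\ell_\theta\log^+(y_\theta/\ell_\theta)],\qquad \mathrm E_\theta[(1-\ell_\theta/y_\theta)^+]=1-\rho(\theta).
$$
For $0<\ell<y$, we have $\ell(1-\ell/y)\le\ell\log(y/\ell)\le y(1-\ell/y)$. Therefore
$$
\ell_\theta(\underline x)(1-\rho(\theta))\le G(\theta)-I(\theta^1,\theta)\le y_\theta(1-\rho(\theta)).
$$
Let $h\downarrow0$. Then $\ell_\theta(\underline x)\to\underline\ell$ and $(1-\rho(\theta))/h\to\mu_0-\underline x$. For fixed $y>\underline\ell$, the quantity $\mathrm E_\theta[(1-\ell_\theta/y)^+]$ has a positive limit, so eventually $y_\theta<y$. It follows that
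$$
G'(\theta^0+)=\underline\ell\,(\mu_0-\underline x)-(\mu_1-\mu_0),
$$
which proves the criterion (1).

*Step 3: the rate.* Suppose (1) is strict and $\underline x$ is an atom. In Lemma B.3 take $\Gamma=\{\underline x\}$ and $y=\ell_\theta(\underline x)$, so that $H_\theta(y)=0$. For fixed $\eta$, uniformly in $\theta$,
$$
C_{1,r}(\theta)\ge I(\theta^1,\theta)+(1-\eta)\ell_\theta(\underline x)(1-\rho(\theta))-O(1/r).
$$
For small $\eta$, the sum of the first two terms exceeds $I_*$ on some interval $0<h\le h_1$. For large $r$ we then have $C_{1,r}(\theta^0+h_1)>I_*$, and convexity gives $C_{1,r}\ge I_*$ for $h\ge h_1$. So $I_*-J_{1,r}=O(1/r)$. The reverse bound follows from Theorem III.3. ∎

**Proof of Corollary III.1.** Condition (1) is $q-p\le p(1-q)/(1-p)$, that is, $q\le2p-p^2$.

Let $\theta$ have success probability $t=s/(1+s-p)$, where $s\in(p,q]$. Then $\rho=(1-t)/(1-p)=1/(1+s-p)$. The value $y=(1-q)/(\rho(1-s))$ lies in $[\ell_\theta(0),\ell_\theta(1)]$, and $\min\{f_\theta,f_{\theta^1}/y\}$ is $\rho$ times the Bernoulli$(s)$ law. Thus $y=y_\theta$ and
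$$
G=\mathrm{kl}(q,s)+\log(1+s-p).
$$
The derivative in $s$ has the sign of $s(2-p-q)-q(1-p)$. If $q>2p-p^2$, it changes sign at $s=q(1-p)/(2-p-q)\in(p,q)$, where $t=q/(2-p)$. This local minimum is global because $G$ is convex in $\theta$. Substitution gives the stated value.

For the last claim, take $p$ small and $q=1-p$. Let the noise success probabilities range over $[p,q/(2-p)]$, and the signal ones over its reflection about $1/2$. Take $r$ signals and $r$ noises. By symmetry and Theorem IV.2, the ratio of sample sizes tends to $I_r/J_{1,r}\ge I_r/\log2$. As $r\to\infty$, $I_r\to\mathrm{kl}(1-p,p)$, which is unbounded as $p\downarrow0$. ∎

**Proof of Theorem III.5.** Translate so that $\theta^0=0$. Then $\theta=h$ and $I(\theta^1,h)=(\delta-h)^2/2$. Write $w=\sqrt{2\log r}$, $\ell=\ell_0$, and $H=H_0$ for the function in Lemma B.3. Let $Z$ be standard normal.

*Step 1: the function $H$.* Put $\zeta=\delta/2+\delta^{-1}\log(1/y)$. Under $F_\delta$, the variable $\log(y/\ell)$ has the law of $\delta(Z-\zeta)$. Hence, as $y\to0$,
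$$
H(y)=\phi(\zeta)\int_0^\infty(e^{\delta t}-1-\delta t)\,e^{-\zeta t-t^2/2}\,dt\sim\frac{\delta^2\phi(\zeta)}{\zeta^3}.
$$
If $y=(\delta/w)(1+O(1/w))$, then $\zeta=\zeta_r+O(1/w)$ and $\zeta_r=O(\log w)$, so
$$H(y)\sim\varepsilon_r.\tag{3}$$
Also $\log\varepsilon_r\sim-(\log w)^2/(2\delta^2)$. In particular, $\varepsilon_r=o(w^{-3})$ and $w^2e^{-w}=o(\varepsilon_r)$.

*Step 2: upper bound on $J_{1,r}$.* Set
$$
y=\frac{\delta-2/w^2}{w+\delta+1},\qquad v=(1-\ell/y)^+,\qquad h=\frac{\mathrm E_0[v]}{w+\delta+1},\qquad m=e^{-wh-h^2/2}.
$$
Since $\mathrm E_0[v]\le\mathrm P(Z>\zeta-\delta)$ decays faster than any power of $w$, we have $h\le\min\{2/w^2,\vartheta\}$ for large $r$. The function $v$ is $\delta$-Lipschitz, so
$$\mathrm E_h[v]\ge\mathrm E_0[v]-\delta h=(w+1)h\ge wh+h^2/2.$$
Thus $f_h(1-v)$ has mass at most $m$. With $\tilde f=\min\{f_0,f_h/m\}$, every marginal of $f_h(1-v)\otimes\tilde f^{\otimes r}$ is therefore at most $f_h$.

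We have $\log(f_0/\tilde f)(x)=h(-x-w)^+$ and $r\,\mathrm E[(Z-w)^+]\le r\phi(w)/w^2\le1/w^2$. Lemma B.2 gives
$$
C_{1,r}(h)\le\frac{(\delta-h)^2}2+\mathrm E_0[\ell\log^+(y/\ell)]+\frac h{w^2}.
$$
Since $h(\delta-h/2-1/w^2)\ge h(\delta-2/w^2)=\mathrm E_0[(y-\ell)^+]$, it follows from (3) that
$$I_*-J_{1,r}\ge H(y)\sim\varepsilon_r.$$

*Step 3: lower bound on $J_{1,r}$.* Apply Lemma B.3 with
$$c=w-1,\qquad \Gamma=(-\infty,-c],\qquad \eta=1/c,\qquad y=\frac{\delta+1/c}{c-2}.$$
For $0\le h\le c^{-2}$ and large $r$, we bound its three correction terms.

First, $F_h(\Gamma)/F_0(\Gamma)\le e^{-ch}$, and $(1-\eta)(1-e^{-ch})\ge ch(1-1/c)^2\ge(c-2)h$.

Second, $H_h(y)\le H(y)$. Indeed, the integrand defining $H_h$ is convex in $\ell_h$. The law of $\ell_0$ under $F_0$ is that of $\ell_h$ under $F_h$ times an independent lognormal variable of mean one, so Jensen's inequality applies.

Third, $F_0(\Gamma)\ge\phi(c)/(2c)$ gives $1/(\eta rF_0(\Gamma))=O(w^2e^{-w})$.

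Together with (3), these bounds yield
$$
C_{1,r}(h)\ge I_*+h/c-(1+o(1))\varepsilon_r\qquad\text{uniformly for }0\le h\le c^{-2}.
$$
At $h=c^{-2}$, the right side exceeds $I_*=C_{1,r}(0)$ for large $r$. Convexity then gives $C_{1,r}(h)\ge I_*$ for all larger $h$. Hence $I_*-J_{1,r}\le(1+o(1))\varepsilon_r$. ∎

**Proof of Theorems IV.1 and IV.2.** Fix $\boldsymbol\theta\in\mathcal S$, $P\in\Pi_d(\boldsymbol\theta)$ and $A=A(\boldsymbol\theta)$. A type-I error implies $\boldsymbol\theta\in\mathrm{Alt}^1(\hat D)$, and so $W(\hat T;\boldsymbol\theta)\ge a$. The process $W(n;\boldsymbol\theta)$ is dominated by
$$\sum_{j\ge1}2^{-j}\prod_{t\le n}\frac{g_j(X(t))}{\bar g_j(\boldsymbol\theta)},$$
a nonnegative supermartingale starting at one. Ville's inequality bounds the error probability by $1/a$. Type-II errors are symmetric.

For the sample size, omit any index $i$ with $\mathrm{Alt}^i(A)=\emptyset$, since its stopping condition always holds. Fix $0<\epsilon<c_i<J^i_d(P)$. By Lemma B.1, the relatively open sets
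$$\{\boldsymbol\theta':\mathrm E_P[\log g_j]-\log\bar g_j(\boldsymbol\theta')>c_i\},\qquad j\ge1,$$
cover the compact set $\mathrm{Alt}^i(A)$. Those with $j\le j_0$ suffice, for some finite $j_0$. For $n\ge j_0$,
$$
\log W^i(n;A)\ge nc_i-j_0\log2-\max_{j\le j_0}\Big|\sum_{t\le n}\big(\log g_j(X(t))-\mathrm E_P[\log g_j]\big)\Big| .
$$
The summands are bounded. By Hoeffding's inequality, the last term exceeds $n\epsilon$ with a probability that is summable in $n$. Therefore
$$
\mathrm E_P[\hat T]\le\max\left\{\frac{\log b}{c_0-\epsilon},\frac{\log a}{c_1-\epsilon}\right\}+O(1),
$$
where the remainder does not depend on $a,b$. This proves almost sure termination for every $P$, completing Theorem IV.1. Letting $c_i\uparrow J_d^i(P)$ and $\epsilon\downarrow0$, and using Theorem III.1, proves Theorem IV.2. ∎

## B. Supporting lemmas

**Lemma B.1.** *For every $K$, every law $P$ on $\mathbb R^K$ and every $\boldsymbol\theta'\in\mathcal S$,*
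$$
\min_{Q\in\Pi_d(\boldsymbol\theta')}\mathrm{KL}(P,Q)=\sup_j\{\mathrm E_P[\log g_j]-\log\bar g_j(\boldsymbol\theta')\}.
$$
*Each $\bar g_j$ is upper semicontinuous, so the left side is lower semicontinuous in $\boldsymbol\theta'$.*

*Proof.* The identity is a form of the duality for weakly compact convex nulls due to Ram and Ramdas (see the account in [13]). We include the argument.

Suppose $\boldsymbol\theta'_n\to\boldsymbol\theta'$ and $Q_n\in\Pi_d(\boldsymbol\theta'_n)$. All marginals of dimension at most $d$ converge, so $(Q_n)$ is tight and its limit points lie in $\Pi_d(\boldsymbol\theta')$. This proves the upper semicontinuity and the weak compactness of the convex set $\Pi_d(\boldsymbol\theta')$. The minimum exists because KL is weakly lower semicontinuous.

The inequality "$\ge$" is (2). For the converse, Sion's theorem [18] allows minimum and supremum to be exchanged for a separately continuous convex–concave function on convex sets, when the minimizing set is compact. Applied to the last expression in (2), it gives
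$$
\min_Q\mathrm{KL}(P,Q)=\sup_{g\in\mathcal G}\Big\{\mathrm E_P[\log g]-\sup_Q\mathrm E_Q[g]+1\Big\}.
$$
By the Weierstrass theorem, each $g\in\mathcal G$ is a locally uniform limit of functions $g_j$ with common positive upper and lower bounds. Tightness of $\{P\}\cup\Pi_d(\boldsymbol\theta')$ lets us restrict the supremum to the $g_j$. Finally, $1-x\le-\log x$. ∎

**Lemma B.2.** *Let $R=qP_r$ be a measure with density $q>0$ with respect to $P_r$, all of whose one-dimensional marginals are at most $F_\theta$. Then $C_{1,r}(\theta)\le-\mathrm E_{P_r}[\log q]$. Moreover, $C_{1,r}$ is convex on $[\theta^0,\vartheta]$.*

*Proof.* Let $R$ have mass $m\le1$ and marginals $R_k$. If $m=1$, take $Q=R$. Otherwise take
$$Q=R+(1-m)^{-r}\bigotimes_{k=0}^r(F_\theta-R_k).$$
Then $Q\in\Pi_1(\theta,\dots,\theta)$ and $Q\ge R$, which proves the bound.

For $j=1,2$, let $Q_j$ attain $C_{1,r}(\xi_j)<\infty$. Let $q_j$ be the density of its absolutely continuous part with respect to $P_r$, so that $C_{1,r}(\xi_j)=-\mathrm E_{P_r}[\log q_j]$. For $s\in(0,1)$, Hölder's inequality bounds each marginal density of $q_1^sq_2^{1-s}P_r$ by $f_{\xi_1}^sf_{\xi_2}^{1-s}$. This is at most $f_{s\xi_1+(1-s)\xi_2}$ because $\psi$ is convex. The first assertion now gives convexity. ∎

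**Lemma B.3.** *Define $H_\theta(y)\equiv\mathrm E_\theta[(y-\ell_\theta)^+-\ell_\theta\log^+(y/\ell_\theta)]$. For $\theta\in[\theta^0,\vartheta]$, $y>0$, $\eta\in(0,1)$ and a Borel set $\Gamma$ with $F_{\theta^0}(\Gamma)>0$,*
$$
C_{1,r}(\theta)\ge I(\theta^1,\theta)-H_\theta(y)+y(1-\eta)\Big(1-\frac{F_\theta(\Gamma)}{F_{\theta^0}(\Gamma)}\Big)-\frac1{\eta rF_{\theta^0}(\Gamma)}.
$$

*Proof.* Write $\ell=\ell_\theta(x_0)$, and set
$$
V=\eta+\frac{1-\eta}{rF_{\theta^0}(\Gamma)}\sum_{k=1}^r1_\Gamma(x_k),\qquad g=(\ell-y)^++yV.
$$
Since $g$ is a sum of functions of single coordinates, every $Q\in\Pi_1(\theta,\dots,\theta)$ satisfies
$$
\mathrm E_Q[g]-1=\mathrm E_\theta[(y-\ell)^+]-y(1-\eta)\Big(1-\frac{F_\theta(\Gamma)}{F_{\theta^0}(\Gamma)}\Big).
$$
With $s=y/\max\{\ell,y\}\in(0,1]$, we have $g=\max\{\ell,y\}(1-s+sV)$. By concavity, $\log g\ge\log\max\{\ell,y\}+s\log V$.

Under $P_r$, the variable $V$ is independent of $s$, has mean one, and has variance at most $1/(rF_{\theta^0}(\Gamma))$. Since $V\ge\eta$,
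$$\log V\ge1-1/V\ge(V-1)-(V-1)^2/\eta.$$
Consequently,
$$
\mathrm E_{P_r}[\log g]\ge I(\theta^1,\theta)+\mathrm E_\theta[\ell\log^+(y/\ell)]-\frac1{\eta rF_{\theta^0}(\Gamma)}.
$$
Substituting into (2) proves the lemma. ∎
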